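# HOW OFTEN DOES C_p SELECT THE BEST NESTED MODEL?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how often a selection procedure for nested linear models picks exactly the model with the smallest realized squared error loss. Suppose that the errors are normal and that the risk curve has a regular valley of width $m\to\infty$, as happens under regular polynomial decay of the coefficients. For Mallows' $C_p$ with known variance the probability has exact order $m^{-\kappa}$, where $\kappa=\pi/\arctan\sqrt2-1=2.2885\ldots$. Under further conditions on the dimension, the bias and the design, the same is true for $C_p$ with estimated variance, AIC, generalized cross-validation and delete-1 cross-validation. A blind guess in the valley does better, with probability of order $m^{-1}$. The model with the *largest* $C_p$ value near the selected one does better still, with probability of order $m^{-1/\kappa}$. For $p$ nested normal models with known variance and unrestricted mean, blind guessing is minimax up to a factor of order $(\log p)^3$, whereas $C_p$ falls short by a power of $p$.

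*Key words and phrases:* AIC, asymptotic loss efficiency, consistency, $C_p$, cross-validation, GIC, random walk in a cone, selection probability.

## 1. Introduction

Consider responses $\boldsymbol y_n=\boldsymbol\mu_n+\boldsymbol e_n$ and a non-random $n\times p$ matrix $\boldsymbol X_n$ of rank $p=p_n$. Model $j$ uses the first $j$ columns of $\boldsymbol X_n$ and is fitted by least squares. Let $j^L$ be the model whose fit is closest to $\boldsymbol\mu_n$ for the data at hand, and let $\hat j$ be the model chosen by a selection procedure.

Shao (1997) judged procedures by two criteria. One is asymptotic loss efficiency: the ratio of the losses of $\hat j$ and $j^L$ should tend to 1 in probability. The other is consistency: the probability

$$P\{\hat j=j^L\}\tag{1.1}$$

should tend to 1. The target in (1.1) is random, and it makes sense even if every model is wrong. In that case Shao recommended his class 1, which consists of the GIC$_2$, $C_p$, AIC, generalized cross-validation (GCV) and delete-1 cross-validation (CV), because these are loss efficient. His tables of (1.1), however, concern five regressors.

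How large is (1.1) in the problems for which class 1 is intended? Two such problems follow. In both, $\boldsymbol\phi_1,\dots,\boldsymbol\phi_p$ is the Gram–Schmidt basis of the columns of $\boldsymbol X_n$.

**Example 1.** Polynomially decaying coefficients. Suppose that, uniformly in $n$ and $i\le p$,

$$n^{-1}(\boldsymbol\phi_i'\boldsymbol\mu_n)^2=i^{-2\beta}\{a_i+O(i^{-1/3})\},$$

where $\beta>1/2$, $a_i\ge0$, and the partial sums of $a_i-\bar a$ are bounded for some $\bar a>0$. The best dimension $k$ is of order $n^{1/(2\beta)}$. We assume $p\ge2k$.

**Example 2.** Polynomial approximation of a step. Let $n$ be even, $x_t=\cos\{\pi(t-\frac12)/n\}$, and let the $t$th mean be $\operatorname{sign}(x_t)$. Model $j$ consists of the polynomials in $x_t$ of degree less than $j$, and $p=\lfloor n^{3/4}\rfloor$. Here $n^{-1}(\boldsymbol\phi_{i+1}'\boldsymbol\mu_n)^2$ equals $2\{n\sin(\pi i/2n)\}^{-2}$ for odd $i$ and 0 for even $i$. This is Example 1 with $\beta=1$.

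With normal errors of known variance, we show that $C_p$ finds $j^L$ in Example 1 with probability of exact order $k^{-1.5256\ldots}$. A uniform guess among the first $2k$ models succeeds with probability of order $k^{-1}$. In Example 2, $C_p$ is asymptotically beaten even by a uniform guess among all $p$ models.

Loss efficiency goes back to Shibata (1981) and Li (1987), and Kneip (1994) bounded the excess loss. These results do not determine (1.1). When there is a correct model of fixed dimension, Shibata (1976), Woodroofe (1982) and Zhang (1992) obtained selection probabilities from a one-dimensional random walk.

For kernel smoothing, Hall and Marron (1987) and Härdle, Hall and Marron (1988) found a normal limit for the difference between the selected and the loss-optimal bandwidths. The two are negatively correlated, a fact studied and exploited by Hall and Johnstone (1992). That correlation also drives our results, but its effect is different here. A normal limit has positive density at zero, whereas $\hat j$ is repelled from $j^L$.

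Closest to our setting, Maillard (2021) approximated cross-validation criteria for series density estimators by a convex function plus a Brownian motion. Rohde and Dümbgen (2013) constructed confidence sets for the risk-optimal model. We know of no earlier determination of the order of (1.1) when the best dimension diverges, or of its minimax value.

Section 2 gives the conditions. Section 3 treats the GIC$_\lambda$. Section 4 treats the rest of class 1, a reversed rule, and the minimax problem. All proofs are in Section 5.

## 2. Notation and Definitions

Except in Theorem 1A, $\boldsymbol e_n\sim N(\boldsymbol 0,\sigma^2\boldsymbol I_n)$. We usually drop the index $n$. Let $\boldsymbol H(j)$ be the projection matrix of model $j$, and put

$$S(j)=\|\boldsymbol y-\boldsymbol H(j)\boldsymbol y\|^2,\qquad \Delta(j)=\|\boldsymbol\mu-\boldsymbol H(j)\boldsymbol\mu\|^2/n.$$

Fix $\lambda\ge2$, put $b=\lambda-1$, and define

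$$L(j)=\Delta(j)+b\,\boldsymbol e'\boldsymbol H(j)\boldsymbol e/n,\qquad R(j)=EL(j).$$

For $\lambda=2$ this is the squared error loss. For $\lambda>2$ it is the loss that Shao's rejoinder associates with the GIC$_\lambda$. Let $j^L$ minimize $L$, and let $\mathcal E(j)=n\{L(j)-L(j^L)\}/\sigma^2$ be the excess loss.

Let $k=k_n$ and $m=m_n\to\infty$ be integers such that $W=\{j:|j-k|\le m\log m\}$ is contained in $\{1,\dots,p\}$. Put $D(j)=n\{R(j)-R(k)\}/\sigma^2$. For constants $A\ge1$ and $\eta<1/2$, we use the conditions

$$D(j)\ge A^{-1}\min\{(j-k)^2m^{-3/2},\,|j-k|\}-A\sqrt m,\qquad 1\le j\le p,\tag{2.1}$$

$$|D(i)-D(j)|\le A|i-j|^\eta+A|i-j|\,\frac{m+|i-k|+|j-k|}{m^{3/2}},\qquad i,j\in W.\tag{2.2}$$

Over $t$ consecutive models near $k$, the random fluctuation of $nL/\sigma^2$ is of order $\sqrt t$. Condition (2.1) makes the risk dominate this fluctuation at distances much larger than $m$. Condition (2.2) makes the fluctuation dominate at much smaller distances. Together they define a *regular valley of width $m$*. The coefficients need not be monotone.

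In Example 1 both conditions hold with

$$k=\lfloor\{n\bar a/(b\sigma^2)\}^{1/(2\beta)}\rfloor,\qquad m=\lfloor k^{2/3}\rfloor.\tag{2.3}$$

The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and on the constants in the assumptions. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$. All such bounds are asserted for sufficiently large $n$.

## 3. The GIC$_\lambda$ Method

The GIC$_\lambda$ selects the minimizer $\hat j$ of $\Gamma(j)=S(j)+\lambda\hat\sigma^2j$. The estimator $\hat\sigma^2$ may depend on the data in any way, provided that

$$P\{|\hat\sigma^2/\sigma^2-1|>Am^{-1/2}\}=O(m^{-3}).\tag{3.1}$$

Define

$$\gamma_\lambda=\arctan\sqrt{2(\lambda-1)},\qquad \kappa_\lambda=\pi/\gamma_\lambda-1,\qquad \kappa=\kappa_2.$$

**Theorem 1.** *Suppose that (2.1), (2.2) and (3.1) hold. Then, uniformly in $0\le r\le m$,*

$$P\{|\hat j-j^L|\le r\}\ \asymp\ P\{\mathcal E(\hat j)\le\sqrt r\}\ \asymp\ \Big(\frac{1+r}m\Big)^{\kappa_\lambda}.\tag{3.2}$$

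*In particular $P\{\hat j=j^L\}\asymp m^{-\kappa_\lambda}$, although $\hat j-j^L=O_p(m)$ and $\hat j$ is asymptotically loss efficient.*

**Remark 1.** A guess spread uniformly over the valley satisfies the first and last parts of (3.2) with exponent 1. The exponent $\kappa_\lambda$ exceeds 1 for every $\lambda$ and decreases to 1 as $\lambda\to\infty$. For instance, $\kappa_2\approx2.2885$, $\kappa_{5/2}=2$ and $\kappa_3\approx1.8376$.

**Remark 2.** The exponent has a simple explanation. Near $k$, the loss and the criterion behave like two random walks in $j$ with correlation $-(2\lambda-1)^{-1/2}$. They share a minimizer at $j$ when the pair stays in a quadrant on both sides of $j$. After standardization this quadrant is a wedge of angle $\gamma_\lambda$. Each side costs a factor $m^{-\pi/(2\gamma_\lambda)}$, and there are about $m$ possible values of $j$.

Normality can be dropped when the leverages are very small. Let $h_n$ be the largest diagonal element of $\boldsymbol H(p)$. We have not tried to reduce the power 16 below.

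**Theorem 1A.** *Let the errors be independent and identically distributed with mean 0, variance $\sigma^2$ and finite third absolute moment. If (2.1), (2.2) and (3.1) hold and $h_np^{16}=O(1)$, then (3.2) holds.*

## 4. Other Selection Methods

In this section $\lambda=2$. The $C_p$ method is the GIC$_2$ with $\hat\sigma^2=S(p)/(n-p)$. The two usual forms of the AIC, and the GCV, minimize $S(j)\psi(j)$ with $\psi(j)$ equal to $e^{2j/n}$, $(n+j)/(n-j)$ and $(1-j/n)^{-2}$, respectively.

**Theorem 2.** *Suppose that (2.1) and (2.2) hold.*

(i) *If $p/n+\Delta(k)/\sigma^2=O(m^{-1/2})$, then $S(p)/(n-p)$ satisfies (3.1), and (3.2) holds for the $C_p$, the AIC and the GCV.*

(ii) *If $\max_{t,i}|\phi_{ti}|=O(n^{-1/2})$, $n\Delta(k)/\sigma^2=O(p)$ and $p^2\sqrt m=O(n)$, then (3.2) holds for the delete-1 CV.*

Remark 2 suggests using the criterion to locate the valley and then reading it upside down. Given a half-width $w$, let $\check j$ *maximize* $\Gamma(j)$ over $|j-\hat j|\le w$, where $\hat j$ minimizes $\Gamma$.

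**Theorem 3.** *Suppose that (2.1), (2.2) and (3.1) hold, and that $w$ is non-random with $m/A\le w\le Am$. Then $\check j$ is asymptotically loss efficient and*

$$P\{\check j=j^L\}\asymp m^{-1/\kappa}.$$

*The lower bound also holds for a data-dependent $w$ that lies in $[m/A,Am]$ with probability $1-O(m^{-3})$.*

In Example 1, the choice $w=\hat j^{2/3}$ qualifies for the last statement and requires no knowledge of $\beta$.

Without (2.2), no rule improves much on guessing. The suprema below are over all selection rules $\tilde j$, possibly randomized.

**Theorem 4.** *Let $\sigma^2$ be known, and let $\hat j$ be the GIC$_2$ choice with $\hat\sigma^2=\sigma^2$.*

(i) *Let $\mathcal M$ be the set of all $\boldsymbol\mu$ satisfying (2.1), where $A$ exceeds a sufficiently large absolute constant. Then*

$$\frac cm\le\sup_{\tilde j}\inf_{\boldsymbol\mu\in\mathcal M}P\{\tilde j=j^L\}\le\frac{C(\log m)^2}m.$$

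*The lower bound is attained by a uniform guess among the models within $Um$ of $\hat j$, for a large constant $U$.*

(ii) *For any $\boldsymbol X_n$ of rank $p\to\infty$,*

$$\frac1p\le\sup_{\tilde j}\inf_{\boldsymbol\mu}P\{\tilde j=j^L\}\le\frac{C(\log p)^3}p,\qquad \inf_{\boldsymbol\mu}P\{\hat j=j^L\}\le C\Big(\frac{\log p}p\Big)^{\kappa}.$$

**Example 2.** (continued) Here $m\asymp n^{1/3}$ and $\Delta(k)=O(n^{-1/2})$, so Theorems 2(i) and 3 apply. Table 1 compares the rules.

Table 1. Order of the probability of selecting $j^L$ (exponents rounded).

| Rule | Regular valley | Example 2 |
|---|---|---|
| $C_p$, AIC, GCV | $m^{-2.289}$ | $n^{-0.763}$ |
| Uniform guess among all models | $p^{-1}$ | $n^{-0.750}$ |
| Uniform guess near the $C_p$ choice | $m^{-1}$ | $n^{-0.333}$ |
| Largest $C_p$ value near the $C_p$ choice | $m^{-0.437}$ | $n^{-0.146}$ |

Thus Shao's two criteria can rank procedures in opposite orders. The comparisons are asymptotic, and we have not evaluated the constants. We do not claim that $\check j$ has smaller expected loss than $\hat j$, or that its exponent is the best possible under (2.2).

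## 5. Proofs

We take $\sigma=1$ and, without loss of generality, $\eta\ge7/16$. An inequality between a vector and a scalar is meant for every coordinate. Put $\theta_i=\boldsymbol\phi_i'\boldsymbol\mu$, $\epsilon_i=\boldsymbol\phi_i'\boldsymbol e$ and $z_i=\theta_i+\epsilon_i$. Let

$$\ell(j)=nL(j),\qquad g(j)=S(j)+\lambda j,\qquad Y(j)=(\ell(j),g(j)).$$

Then

$$Y(i)-Y(i-1)=(b\epsilon_i^2-\theta_i^2,\ \lambda-z_i^2).\tag{5.1}$$

Both coordinates have mean $b-\theta_i^2=D(i)-D(i-1)$. Hence $M(j)=Y(j)-Y(k)-D(j)(1,1)$ has the independent centered increments

$$\xi_i=(\xi_{i1},\xi_{i2})=\big(b(\epsilon_i^2-1),\ 1-\epsilon_i^2-2\theta_i\epsilon_i\big).$$

When $\theta_i^2=b$, the variances are $2b^2$ and $2+4b$, and the covariance is $-2b$. Call this covariance matrix $\Sigma$; its correlation is $-\cos\gamma_\lambda$. Direct calculation also gives

$$\log Ee^{s\xi_{ia}}\le Cs^2(1+\theta_i^2),\qquad |s|\le c,\quad a=1,2.\tag{5.2}$$

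Denisov and Wachtel (2015) give exit probabilities from cones for walks with identically distributed centered steps. Our steps have varying laws and a drift, so we derive the bounds we need from the Brownian case. For a horizon $T$, write

$$f_K(t)=K\{(1+t)^\eta-1+t/\sqrt T\}.$$

Constants may depend on $K$ and on the moment order $q$.

**Lemma 1.** *Let $Z$ start at 0, have independent increments in discrete or continuous time, and satisfy $E\sup_{s\le v\le t}\|Z(v)-Z(s)\|^q\le C(t-s)^{q/2}$. Let $F_t$ be decreasing adapted events with $P(F_t)\le C(x/\sqrt t)^\nu$, where $x\ge1$ and $q>\nu\ge1$. Then*

$$E\big[\sup_{s\le t}\|Z(s)\|^q;F_t\big]\le Ct^{q/2}(x/\sqrt t)^\nu.$$

**Proof.** Cut $[0,t]$ at the points $t2^{-l}$, rounded down in discrete time. The oscillation of $Z$ on a piece is independent of the event $F$ at its left endpoint. Its $L^q$ norm on $F_t$ is therefore at most $C(t2^{-l})^{1/2}\{x(t2^{-l})^{-1/2}\}^{\nu/q}$. Sum over $l$ by Minkowski's inequality. $\square$

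Let $B$ be a centered planar Brownian motion with correlation $\rho\in(-1,1)$ and put $\nu=\pi/\arccos(-\rho)$, or let $B$ be scalar and put $\nu=1$. We use the classical estimate

$$P\{B(t)\ge-x\text{ for }t\le T\}\asymp(x/\sqrt T)^\nu,\qquad0<x\le\sqrt T.\tag{5.3}$$

In the planar case this is the tail of the exit time from a wedge of angle $\arccos(-\rho)$ (Spitzer (1958), DeBlassie (1987)). The next lemma is a version for the wedge of the moving-boundary results of Uchiyama (1980) and Novikov (1981).

**Lemma 2.** *For $1\le x\le\sqrt T$ and either sign,*

$$P\{B(t)\ge-x\pm f_K(t)\text{ for }t\le T\}\asymp(x/\sqrt T)^\nu.$$

**Proof.** Let $F_t=\{B\ge-x\text{ on }[0,t]\}$. For $t\le T/2$, the Markov property, (5.3) and Lemma 1 with $q=\nu+1$ give

$$E[\|B(t)\|;F_T]\le CT^{-\nu/2}E[\|B(t)\|(x+\|B(t)\|)^\nu;F_t]\le C\sqrt t\,(x/\sqrt T)^\nu.$$

For $t>T/2$ the final bound follows from Lemma 1 and Hölder's inequality. Thus $E[\|B(t)\|\mid F_T]\le C\sqrt t$.

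Write $f=f_K$, and let $P_+$ and $P_-$ be the two probabilities in the lemma. By the Cameron–Martin formula, for a fixed vector $v$ and a constant $C$,

$$P_+=E\Big[\exp\Big\{-\int_0^Tf'\,d(v'B)-C\int_0^T(f')^2dt\Big\};F_T\Big].$$

The second integral is bounded because $\eta<1/2$. Integration by parts bounds the conditional mean of the first, given $F_T$, by

$$Cf'(T)\sqrt T+C\int_0^T|f''(t)|\sqrt t\,dt\le C.$$

Jensen's inequality gives $P_+\ge cP(F_T)$. The paths in $F_T$ form a convex set, so log-concavity of Gaussian measure gives $P_+P_-\le P(F_T)^2$. Since $P_+\le P(F_T)\le P_-$, the result follows. $\square$

**Lemma 3.** *Let $\theta_1,\dots,\theta_T$ be any numbers with $|\sum_{s<i\le t}(\theta_i^2-b)|\le K\sqrt{t-s}$ for all $s<t$. Let $X(t)$ be the partial sums, or their negatives, of one of the sequences*

$$(\xi_{i1},\xi_{i2}),\qquad(\xi_{i1},-\xi_{i2}),\qquad\xi_{i2},$$

*and let $\nu$ be $\pi/\gamma_\lambda$, $\pi/(\pi-\gamma_\lambda)$ or 1, respectively.*

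(i) *For $x\ge1$, $q>\nu$ and $F=\{X(t)\ge-x-f_K(t)\text{ for }t\le T\}$,*

$$P(F)+T^{-q/2}E\big[\max_{t\le T}\|X(t)\|^q;F\big]\le C(x/\sqrt T)^\nu.$$

(ii) *There is a constant $x_0$ such that, for $x_0\le x\le\sqrt T$,*

$$P\{X(t)\ge-x+f_K(t)\text{ for }t\le T\}\ge c(x/\sqrt T)^\nu.$$

**Proof.** Put $\theta_i^2=b$ for $i>T$ and interpolate $X$ linearly. Block $l$ is the time interval $((l-1)^4,l^4]$, of length $N\le4l^3$. Summing within a block, we can write

$$\sum\theta_i\epsilon_i=\Big(\sum\theta_i^2\Big)^{1/2}Z,\qquad\sum\epsilon_i^2=Z^2+Q,$$

with $Z\sim N(0,1)$ and $Q\sim\chi^2_{N-1}$ independent. By assumption $(\sum\theta_i^2)^{1/2}=\sqrt{bN}+O(1)$. By Komlós, Major and Tusnády (1976), there is a standard normal $Z'$, with $(Q,Z')$ independent of $Z$, such that

$$P\big\{|Q-(N-1)-\sqrt{2(N-1)}Z'|>C\log N+y\big\}\le Ce^{-cy}.$$

Use $\sqrt{bN}Z$ and $\sqrt{2N}Z'$ in place of $\sum\theta_i\epsilon_i$ and $\sum(\epsilon_i^2-1)$, and fill in the block with independent Brownian bridges. This couples $X$, independently over blocks, with a Brownian motion $B$ whose exponent in (5.3) is $\nu$.

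Given $l_0\ge1$, put $v=\max(l,l_0)$. Call block $l$ *bad* if the increments of $X$ and $B$ across it differ by more than $v^{3/4}$, or if either process oscillates on it by more than $v^{7/4}$. By the coupling, (5.2) and Doob's inequality, this has probability at most $Ce^{-c\sqrt v}$. Along a run of blocks that are not bad, the increments of $X$ and $B$ from the start of the run to a time $t$ in block $l$ differ by at most

$$3v^{7/4}\le C(l_0^{7/4}+t^{7/16}).\tag{5.4}$$

(i) Take $l_0=1$. By Lemma 2, the probability that $F$ occurs with no bad block is at most $C(x/\sqrt T)^\nu$. Suppose that $F$ occurs and that the last bad block is $l$, with $l^4\le T/2$. By (5.4) and the concavity of $f_K$,

$$B(l^4+t)-B(l^4)\ge-\{x+\|X(l^4)\|+Cl^2\}-f_C(t),\qquad t\le T/2.$$

The process on the left is independent of the first $l$ blocks. By Lemma 2 and the Cauchy–Schwarz inequality, this case has probability at most

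$$CT^{-\nu/2}(x+l^2)^\nu e^{-c\sqrt v}.\tag{5.5}$$

If $l^4>T/2$, then (5.5) already bounds the probability that block $l$ is bad. Summing over $l$ bounds $P(F)$. The same bound holds at every shorter horizon, so Lemma 1 gives the moment bound.

(ii) Take $l_0=\sqrt x$, and let $F'=\{B(t)\ge-x/2+f_{K'}(t)\text{ for }t\le T\}$ with $K'$ large. By (5.4), for large $x$ the required event contains the part of $F'$ on which no block is bad. Lemma 2 gives $P(F')\ge cx^\nu T^{-\nu/2}$.

Applying (5.3) after time $l^4$ shows that (5.5) also bounds $P(F',\text{ block }l\text{ is bad})$. Since $x+l^2\le2v^2$, these bounds sum to at most $CT^{-\nu/2}$, uniformly in $x$. This is less than $P(F')/2$ for $x\ge x_0$. $\square$

**Lemma 4.** *Suppose that (2.1) holds and $2A\le u\le\sqrt m$. Then $D(i)\ge u|i-k|/(2A\sqrt m)$ whenever $|i-k|\ge um$. For any fixed $j_1$, with probability at least $1-Ce^{-cu^3}$,*

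$$M(i)-M(j_1)\ge-D(i)/2$$

*for all such $i$ for which $j_1$ lies between $k$ and $i$, endpoints included.*

**Proof.** The first claim follows from (2.1). The sum $V(i)$ of $1+\theta_t^2$ over the steps between $j_1$ and $i$ therefore satisfies

$$V(i)\le\lambda|i-k|+D(i)\le C\sqrt m\,D(i)/u.$$

Take $s=c_1u/\sqrt m$ with $c_1$ small. Then $sD(i)/2-Cs^2V(i)\ge sD(i)/4\ge cu^3$. Apply the maximal inequality to the exponential supermartingales given by (5.2), for each coordinate and each direction. $\square$

Call $j$ *$K$-minimal* for a function $G$ if

$$G(j)\le G(i)+K|i-j|/\sqrt m\quad\text{for all }i.$$

Lemma 4 with $j_1=k$ shows that, for $C\le u\le\sqrt m$,

$$P\{\text{some }K\text{-minimal point of }\ell\text{ or }g\text{ has }|j-k|\ge um\}\le Ce^{-cu^3}.\tag{5.6}$$

**Proposition 1.** *Suppose that (2.1) and (2.2) hold. Let $\hat j$ be any random index, and let $\ell^*$ be a random function with minimizer $j^*$. Assume that, with probability $1-O(m^{-3})$, $\hat j$ is $K$-minimal for $g$ and each one-step increment of $\ell^*$ is within $K/\sqrt m$ of that of $\ell$. Then, uniformly in $0\le r\le m$, both events*

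$$\{|\hat j-j^*|\le r\}\quad\text{and}\quad\{\ell^*(\hat j)-\ell^*(j^*)\le\sqrt r\}$$

*have probability $\asymp\{(1+r)/m\}^{\kappa_\lambda}$.*

**Proof.** Put $\nu=\pi/\gamma_\lambda=\kappa_\lambda+1$. Since $\kappa_\lambda<3$, events of probability $O(m^{-3})$ can be ignored. By (2.2), $\theta_i$ is bounded for the steps in $W$. The oscillation $\omega(J)$ of $M$ on an interval $J\subset W$ therefore satisfies $E\omega(J)^q\le C|J|^{q/2}$ for every $q$.

*Upper bound.* We may assume that $r$ is a positive integer. By (5.6), we need only consider $|\hat j-k|\le\frac12m\log m$. Cover this range by disjoint intervals $I$ of $r$ points. For each $I$, let $I^+=[j_-,j_+]$ be its $r$-neighborhood, and put

$$u=1+\operatorname{dist}(k,I)/m,\qquad T=\lfloor m/u^2\rfloor.$$

Let $E_I$ be the event that $\hat j\in I$ and that at least one of the two events in the proposition occurs. On $E_I$, one of $j^*$ and $\hat j$ is a point $j'\in I^+$ with

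$$\ell(j')\le\ell(i)+\sqrt r+K|i-j'|/\sqrt m\quad\text{for all }i.$$

Within distance $T$ of $I^+$, condition (2.2) bounds the change of $D$ over $t$ steps by $C(t^\eta+t/\sqrt T)$. Hence $E_I$ implies the event

$$F_I=\{M(j_\pm\pm t)-M(j_\pm)\ge-x-f_C(t)\text{ for }t\le T\text{ and both signs}\},$$

where $x=C\{\omega(I^+)+u\sqrt r\}$. The two flanks are independent of each other and of $x$, and each satisfies the hypothesis of Lemma 3. Conditioning on $x$ gives

$$P(F_I)\le CT^{-\nu}Ex^{2\nu}\le Cu^{4\nu}(r/m)^\nu.$$

We need additional decay in $u$. Let $J=\{j:|j-k|\le(u+1)m\}$. Its oscillation is at most the sum of those on $I^+$, on the two flanks, and on at most two remaining intervals. The latter are independent of $F_I$. Lemma 3(i) thus gives, for $q>\nu$,

$$E[\omega(J)^q;F_I]\le C(um)^{q/2}u^{4\nu}(r/m)^\nu.$$

On $E_I$ we have $g(\hat j)-g(k)\le Ku\sqrt m$. For large $u$, (2.1) then forces $\omega(J)\ge cu^2\sqrt m$. By Markov's inequality,

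$$P(E_I)\le Cu^{4\nu-3q/2}(r/m)^\nu.\tag{5.7}$$

Each unit range of $u$ contains at most $Cm/r$ intervals. Summing (5.7) with $q$ large gives $C(r/m)^{\nu-1}$.

*Lower bound: the outer event.* Let $|j-k|\le m$ and $1\le s\le m$. Put $T=Um$, where $U$ is a large fixed integer, and let $j_1=j\pm(s+T)$. Condition (2.2) gives $|D(j_1)|\le C_U\sqrt m$. By Lemma 4 with $u=U-1$, on each side there is probability at least $1/2$ that

$$Y(i)-Y(j_1)\ge K|i-j|/\sqrt m-C_U\sqrt m\quad\text{for all }i\text{ beyond }j_1.\tag{5.8}$$

Put $K_2=K+C_U$. Apply Lemma 3(ii) with a constant large enough to absorb the drift allowed by (2.2). For $x_0\le x\le\sqrt m$, on each side there is probability at least $c(x/\sqrt m)^\nu$ that

$$Y(j\pm(s+t))-Y(j\pm s)\ge-x+K_2t/\sqrt m,\qquad t\le T.\tag{5.9}$$

These four events are independent. Their intersection has probability at least $c(x^2/m)^\nu$, and it is independent of the steps between $j-s$ and $j+s$. If in addition

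$$Y(j\pm s)-Y(j)>x+Ks/\sqrt m,\tag{5.10}$$

then

$$Y(i)-Y(j)>K|i-j|/\sqrt m\quad\text{whenever }|i-j|\ge s.\tag{5.11}$$

In that case $\hat j$, $j^*$ and the minimizer of $\ell$ all lie in $(j-s,j+s)$.

*Lower bound: large $r$.* Take $s=\lfloor c_0r\rfloor$ and $x=\sqrt s$. The drift on $[j-s,j+s]$ is $O(\sqrt s)$, and the covariance matrix of the increment over each half is $s\{\Sigma+O(s^{-1/2})\}$. By the central limit theorem, (5.10) has probability at least $c$ once $s$ exceeds a constant. By Kolmogorov's inequality, this remains true if we also require $\ell$ to oscillate by at most $C_0\sqrt s$ on the interval, with $C_0$ large.

Choose $c_0\le\min\{1/2,(C_0+2K)^{-2}\}$. Then both events in the proposition occur. Let $j$ run through at least $m/s$ points spaced $2s$ apart. The resulting events are disjoint, and their total probability is at least $c(s/m)^{\nu-1}$.

*Lower bound: bounded $r$.* It suffices to treat $r=0$. Put $\delta_0=(\sqrt b+\frac12)^{-2}/8$, and call $j\in[k-m,k+m]$ *good* if

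$$\sum_{j-t<i\le j}\theta_i^2\ge(1-\delta_0)bt,\qquad1\le t\le m.$$

On $[k-2m,k+m]$, the function $\delta_0bj-D(j)$ has bounded increments and equals $\delta_0bj+O(\sqrt m)$. Its running maximum therefore increases at $cm$ or more points of $[k-m,k+m]$. Each such point is good.

For a good $j$, consider the values

$$\epsilon_i=-\theta_i-\operatorname{sign}(\theta_i)\quad(j<i\le j+s),\qquad\epsilon_i=\frac{\theta_i}{2\sqrt b}\quad(j-s<i\le j),$$

where $\operatorname{sign}(0)=1$. By (5.1), each step to the right increases both coordinates of $Y$ by at least 1. A step to the left adds

$$\Big(\tfrac34\theta_i^2,\ \big(1+\tfrac1{2\sqrt b}\big)^2\theta_i^2-\lambda\Big).$$

Since $j$ is good and $b\ge1$, we obtain $Y(j\pm t)-Y(j)\ge t/8$ for $t\le s$.

Take $x=x_0$ and $s=\lceil20x_0\rceil$. With probability at least $c$, these $2s$ errors are so close to the stated values that $Y(j\pm t)-Y(j)\ge t/10$ for $t\le s$. Then (5.10) holds, and on the outer event the inequality in (5.11) holds for every $i\ne j$. Thus $\hat j=j^*=j$. These events are disjoint and each has probability at least $cm^{-\nu}$. Summing over the good $j$ completes the proof. $\square$

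**Proof of Theorem 1.** By (3.1), Proposition 1 applies with $K=\lambda A$ and $\ell^*=\ell$. By (5.6), $\hat j$ and $j^L$ are within $O_p(m)$ of $k$. Any index within $O_p(m)$ of $k$ has excess loss $O_p(\sqrt m)$, by (2.2) and Kolmogorov's inequality. Finally, $\ell(j^L)\ge\sum_{i\le k/2}\epsilon_i^2$ with probability tending to 1, and $k>m\log m$. This gives loss efficiency. $\square$

**Proof of Theorem 1A.** We use Yurinskii's coupling (Pollard (2002), Section 10.4). Let independent centered vectors in $\mathbb R^p$ have third absolute moments with sum $\beta_3$, let $\delta>0$, and put $B_0=\beta_3p\delta^{-3}$. Then their sum can be coupled with a centered normal vector of the same covariance so that the distance exceeds $3\delta$ with probability at most $CB_0(1+|\log B_0|/p)$.

For $(\epsilon_1,\dots,\epsilon_p)$ we have $\beta_3\le Cp\sqrt{h_n}$. Taking $\delta=1/p$ gives $B_0=O(p^{-3})$. Hence there are independent standard normal $\epsilon_i^\circ$ such that, with probability $1-O(p^{-3})$, $|\epsilon_i-\epsilon_i^\circ|\le3/p$ and $|\epsilon_i^\circ|\le\sqrt p$ for all $i$.

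Define $\ell$ and $g$ by (5.1) from the $\epsilon_i^\circ$, and let $\ell^*=nL$. The increments of $\ell$ and $\ell^*$ differ by $O(p^{-1/2})$. With $z_i^\circ=\theta_i+\epsilon_i^\circ$, we also have

$$|z_i^2-z_i^{\circ2}|\le3(z_i^{\circ2}+2)/p.$$

The average of $z_i^2$ over the steps from $\hat j$ to any larger model is at most $\lambda\hat\sigma^2$. The average over the steps to any smaller model is at least $\lambda\hat\sigma^2$. By (3.1), the corresponding bounds for $z_i^{\circ2}$ hold with $\lambda+K/\sqrt m$ and $\lambda-K/\sqrt m$. So $\hat j$ is $K$-minimal for $g$, and Proposition 1 applies. $\square$

**Proof of Theorem 2.** (i) The assumptions give $n\ge cm^{3/2}$. By chi-square and normal tail bounds, $S(p)/n$ and $S(k)/n$ are both $1+O(m^{-1/2})$ with probability $1-O(m^{-3})$. This proves (3.1), with a possibly larger $A$, and settles the $C_p$.

For the other methods, $1/\psi$ is convex. If $\hat j$ minimizes $S\psi$, then

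$$S(j)\ge S(\hat j)\psi(\hat j)/\psi(j)\ge S(\hat j)\{1-(\log\psi)'(\hat j)(j-\hat j)\}.$$

So $\hat j$ is a GIC$_2$ choice with $2\hat\sigma^2=S(\hat j)(\log\psi)'(\hat j)$. Now $S(p)\le S(\hat j)\le S(k)\psi(k)$, and both $\psi$ and $n(\log\psi)'/2$ equal $1+O(p/n)$. Hence (3.1) holds.

(ii) Let $\hat{\boldsymbol e}(j)$ be the residual vector of model $j$, and put $v_t(j)=(1-\sum_{i\le j}\phi_{ti}^2)^{-2}-1=O(p/n)$. The delete-1 CV minimizes $S(j)+\Pi(j)$, where $\Pi(j)=\sum_tv_t(j)\hat e_t(j)^2\ge0$. Since $\hat{\boldsymbol e}(j-1)=\hat{\boldsymbol e}(j)+z_j\boldsymbol\phi_j$,

$$\Pi(j)-\Pi(j-1)=\{2+O(p/n)\}\sum_t\phi_{tj}^2\hat e_t(j)^2-2z_j\sum_tv_t(j-1)\phi_{tj}\hat e_t(j)+O(z_j^2p/n).$$

By Gaussian concentration, with probability $1-O(e^{-cp})$ we have $\sum_i\epsilon_i^2\le2p$, $\|\boldsymbol e\|^2\le2n$ and, for all $j$,

$$\Big|\sum_t\phi_{tj}^2e_t^2-1\Big|\le C\sqrt{p/n},\qquad\Big|\sum_tv_t(j-1)\phi_{tj}e_t\Big|\le Cp^{3/2}/n.$$

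Let $j_0\le k$ be the first $j$ with $n\Delta(j)\le C_1p$, where $C_1$ is large. For $j>j_0$, both $|z_j|$ and $\|\hat{\boldsymbol e}(j)-\boldsymbol e\|$ are $O(\sqrt p)$. Therefore

$$\Pi(j)-\Pi(j-1)=2+O(\sqrt{p/n}+p^2/n)=2+O(m^{-1/2}).\tag{5.12}$$

For $j<j_0$ we have $S(j)\ge S(k)+C_1p/2$, whereas $\Pi(k)\le Cp$ with $C$ free of $C_1$. Hence $\hat j\ge j_0$. By (5.12), $\hat j$ is $K$-minimal for $g$ among the models $j\ge j_0$. In particular, $g(\hat j)\le S(k)+3p<g(j)$ for $j<j_0$. Proposition 1 now applies. $\square$

**Proof of Theorem 3.** Loss efficiency follows as in Theorem 1. Put $\tilde Y=(\ell,-g)$, $K=2A$ and $\nu'=\pi/(\pi-\gamma_2)=1+1/\kappa<2$. By (3.1), we may assume that the one-step increments of $\Gamma$ and $g$ differ by at most $K/\sqrt m$.

*Lower bound.* Fix a good $j$. Take $U\ge2A$ large enough for (5.8), and put $T=\lfloor m/(4A)\rfloor$. Choose a constant $K_2\ge K$ with $K_2T/m\ge KU+2$.

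For the first $s$ steps on the right, take $\epsilon_i$ near a large constant. For the first $s$ steps on the left, take $\epsilon_i$ near $-(1-\delta)\theta_i$, where $\delta\in(0,1)$ is fixed and $\delta^2\theta_i^2\le1$. At these values a left step adds at least $(\delta\theta_i^2,1)$ to $\tilde Y$. Thus, for any fixed $s$, with probability at least $c$ we have $\tilde Y(j\pm t)-\tilde Y(j)\ge\delta t/3$ for $t\le s$.

Choose $s$ with $\delta s/3>x_0+1$, and continue for $T$ steps on each side by Lemma 3(ii). With probability at least $cm^{-\nu'}$,

$$\tilde Y(i)-\tilde Y(j)>K_2|i-j|/\sqrt m,\quad|g(i)-g(j)|\le C_2\sqrt m,\qquad0<|i-j|\le s+T.\tag{5.13}$$

The second requirement costs only a constant factor when $C_2$ is large, by the moment bound in Lemma 3(i).

On each side, for $s+T\le t\le Um$, put

$$(\zeta_1(t),\zeta_2(t))=\{Y(j\pm t)-Y(j\pm(s+T))\}/\sqrt m.$$

With $H=C_2+C_U+KU+2$, require that

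- $\zeta_1>-1$ throughout, and $\zeta_1(Um)>H$;
- $\zeta_2<1$ throughout, $\zeta_2(2T)<-H$, and $\zeta_2(t)>-1$ for $t\ge3T$.

This has probability bounded away from zero, uniformly in $j$. Indeed, on the time scale $m$ the centered part converges to a nondegenerate Brownian motion. By (2.2), every sequence of rescaled drifts has a subsequence converging uniformly to a continuous function. The requirements describe a nonempty open set of paths, which has positive probability under each limit.

Finally impose (5.8) with $j_1=j\pm Um$. The events involve disjoint steps, so their intersection has probability at least $cm^{-\nu'}$. On it, $j^L=j$, and $\Gamma(i)<\Gamma(j)$ for $0<|i-j|\le Um$. Moreover,

$$\Gamma(j+2T)<\Gamma(j)-H\sqrt m<\Gamma(i)\quad\text{whenever }|i-j|\ge3T.$$

Hence $|\hat j-j|<3T\le w$, and $\check j=j$ for every $w\in[m/A,Am]$. Summing over the good $j$ gives $cm^{1-\nu'}=cm^{-1/\kappa}$.

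*Upper bound.* We may take $w$ to be an integer. Consider $\{\check j=j^L=j\}$ for $|j-k|\le\frac12m\log m$. Put $u=1+|j-k|/m$ and $T=\lfloor m/(10Au^2)\rfloor$. Let $d$ be the distance from $j$ to the nearer of $\hat j\pm w$. If $d\ge T$, Lemma 3(i) applied to $\tilde Y$ on both sides of $j$ gives the bound $CT^{-\nu'}$.

Otherwise $s\le d+1<2s$ for some power of two $s\le T$. The lemma then applies for $T$ steps on one side of $j$ and $s-1$ steps on the other. Also, $\hat j$ lies in a fixed interval of $s$ points near $j-w$ or near $j+w$. Treat this interval as $I^+$ was treated in Proposition 1, using the scalar case of Lemma 3. This involves disjoint steps and contributes a factor $Cu^2s/T$. The product is at most

$$CT^{-\nu'/2}s^{-\nu'/2}u^2s/T\le Cu^Cm^{-\nu'}(s/m)^{1-\nu'/2}.$$

For large $u$, the inequality $\ell(j)\le\ell(k)$ forces $\omega(J)\ge cu^2\sqrt m$. Split $J$ along the boundedly many intervals just used. As in (5.7), Markov's inequality then multiplies each bound by $Cu^{-3q/2}$. Since $\nu'<2$, summation over $s$ and $j$ gives $Cm^{1-\nu'}$. $\square$

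**Proof of Theorem 4.** The lower bound in (i) follows from (5.6). For the upper bound we first prove an inequality for normal walks.

Let $Z_t$, $t\le N$, start at 0 and have independent normal steps with variances $v_i\le\bar v$ and means at most $\delta v_i$. If $\delta>0$ and $\delta^2\bar v\le1\le\delta^2\sum v_i$, then

$$P\{\min_tZ_t\ge0\}\le C\delta\sqrt{\bar v}.\tag{5.14}$$

By monotonicity we may take the means equal to $\delta v_i$, so that $e^{-2\delta Z_t}$ is a martingale. Given the past and a first passage below 0 at a particular step, the overshoot is stochastically at most $\sqrt{\bar v}\,|N(0,1)|$. Optional stopping gives

$$E[(1-e^{-2\delta Z_N})_+;\min_tZ_t\ge0]\le C\delta\sqrt{\bar v}.$$

Increasing functions of independent variables are positively correlated (Harris' inequality). The left side is therefore at least $\frac12(1-e^{-2})P\{\min_tZ_t\ge0\}$, which proves (5.14).

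Now let $\boldsymbol\mu=\sum\theta_i\boldsymbol\phi_i$ with independent $\theta_i\sim N(0,\tau_i^2)$, where

$$\tau_i^2=1-\tfrac12\operatorname{sign}(i-k)\min\{|i-k|m^{-3/2},1\}.$$

The prior mean of $D(j)$ is at least $\frac14\min\{(j-k)^2m^{-3/2},|j-k|\}-1$. By the exponential maximal inequality with parameter $m^{-1/2}$, there is prior probability at least $1/2$ that

$$D(j)-ED(j)\ge-C(\sqrt m+|j-k|/\sqrt m)\quad\text{for all }j.$$

Thus $\mathcal M$ has prior probability at least $1/2$ when $A$ is large.

Given $\boldsymbol y$, the loss increments $z_i^2-2z_i\theta_i$ are independent and normal, with

$$\text{variance }v_i=\frac{4\tau_i^2z_i^2}{1+\tau_i^2}\qquad\text{and mean }\frac{1-\tau_i^2}{4\tau_i^2}\,v_i.$$

In the range $|i-k|\le2m\sqrt{\log m}$, the absolute means are at most $\delta v_i$, where $\delta=C\sqrt{(\log m)/m}$. Outside an event of marginal probability $O(1/m)$, all $v_i$ in this range are at most $C\log m$, and any $m$ consecutive ones sum to at least $cm$. Applying (5.14) on both sides of $j$ gives

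$$P\{j^L=j\mid\boldsymbol y\}\le C(\log m)^2/m,\qquad|j-k|\le m\sqrt{\log m}.$$

By (5.6), $P\{|j^L-k|>m\sqrt{\log m}\}=O(1/m)$ uniformly on $\mathcal M$. Hence every rule satisfies

$$\tfrac12\inf_{\boldsymbol\mu\in\mathcal M}P_{\boldsymbol\mu}\{\tilde j=j^L\}\le P\{\tilde j=j^L,\ \boldsymbol\mu\in\mathcal M\}\le C(\log m)^2/m.$$

For (ii), a uniform guess succeeds with probability $1/p$. Take $k=\lfloor p/2\rfloor$ and $m=\lfloor p/(3\log p)\rfloor$. Part (i) gives the minimax upper bound. The non-random choice $\theta_i=\tau_i$ satisfies (2.1) and (2.2), so Theorem 1 gives the bound for $\hat j$. $\square$

**Proof that (2.1) and (2.2) hold in Example 1.** Take $k$ and $m$ from (2.3). For $i\ge k/2$,

$$D(i)-D(i-1)=b\{1-(k/i)^{2\beta}\}-b(k/i)^{2\beta}(a_i-\bar a)/\bar a+O(k^{-1/3}).$$

The first term has the sign of $i-k$, and its size is of exact order $\min\{|i-k|/k,1\}$. By summation by parts, the second has bounded sums over all intervals. Since $k^{-1/3}\asymp m^{-1/2}$, this gives (2.2), and also (2.1) for $j\ge k/2$.

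For $i\le k/2$ we have $\theta_i^2\ge2ba_i/\bar a-Ci^{-1/3}$. Hence $D(j)\ge D(\lfloor k/2\rfloor)-Ck^{2/3}\ge ck$ for $j\le k/2$, which completes (2.1). $\square$
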